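\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,float}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\def\E{\mathrm{E}}
\def\T{{\rm T}}
\def\tr{\operatorname{tr}}
\def\mbeta{\hat\beta_g}
\def\bA{\mathbf A}
\def\bB{\mathbf B}
\def\bC{\mathbf C}
\def\bP{\mathbf P}
\def\bV{\mathbf V}

\begin{document}

\begin{center}
{\Large\bf Minimax subsampling of individual visits for the linear marginal model with large longitudinal data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf ABSTRACT}
\medskip

Subsampling methods for generalized estimating equations select whole subjects, so each draw costs $n$ measurements. We allow single responses to be selected, adaptively if desired, and determine how many are needed. Consider the linear marginal model with $p$ known covariates, a given working correlation matrix and arbitrary real responses. For the worst design, an expected fit within a factor $1+\epsilon$ of the full-data fit takes $\{1+O(\sqrt\epsilon)\}\,\omega p/\epsilon$ responses on average, where $\omega\in[1,n]$ is a quantity that we call the width of the working matrix. The width is below $2$ for AR(1) and nonnegative exchangeable matrices. It has the sharp bound $q+1$ for $q$ random effects with independent errors, and it is at least $(n+1)/2$ for the one-dependent matrix with correlation $1/2$. For each design, we give subsampling probabilities that attain the exact minimax constant when the budget is large relative to $\omega p$ and small relative to the effective number of subjects. For binary and count data, with $n$ and $p$ fixed, the variance upper bound and asymptotic normality are established under regularity conditions; no lower bound is claimed for these data.

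\section{Introduction}

In many large studies the covariates are already on record, while each response has to be assayed, validated or retrieved at a cost. Subsampling aims to reproduce the full-data estimator from a small part of the data. \citet{drin06} sampled least-squares problems by leverage scores. \citet{wang18} and \citet{ai21} derived variance-minimizing probabilities for logistic and generalized linear models, and \citet{zhang21} gave probabilities for the case where most responses are unavailable. For arbitrary responses, \citet{chen19} proved that order $p/\epsilon$ responses are necessary and sufficient for a least-squares fit within a factor $1+\epsilon$. \citet{der19} formulated a minimax design criterion for this setting, and \citet{gajjar26} studied constrained coefficients. In these papers each term of the objective involves one response.

For longitudinal data, the generalized estimating equations (GEE) of \citet{liang86} couple the $n$ responses of a subject through a working correlation matrix. \citet{wang23} studied subsampling for linear models with exchangeable errors. \citet{han23} obtained optimal probabilities for GEE, and \citet{li25} treated Poisson subsampling with a growing number of covariates. Both GEE papers sample whole subjects and optimize within one family of weighted estimators. \citet{huang20} built coresets of short runs of visits for autoregressive panel regression. Their coresets are valid uniformly in the autoregressive parameters, but all responses are used to construct them.

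However, these results do not say how many responses GEE really needs, or whether a selected subject should be measured at every visit. Whitening each subject and applying \citet{chen19} gives $O(np/\epsilon)$ responses, a factor $n$ above the rate for independent data. In this paper we close this gap for every working matrix in the linear marginal model. The number is $\{1+O(\sqrt\epsilon)\}\,\omega p/\epsilon$, where $\omega$ is the width defined in Section 3. We also obtain the minimax constant for each design over all adaptive procedures, in the range of budgets stated in the abstract. Working matrices that look alike can behave very differently. With lag-one correlation $1/2$, the AR(1) matrix has width at most $1.8$, whereas the one-dependent matrix has width at least $(n+1)/2$. Sampling whole subjects replaces $\omega$ by $n$.

The paper proceeds as follows. Section 2 describes the model and the criterion. Section 3 gives the estimator and proves its optimality. Section 4 evaluates the width of common working matrices. Section 5 concludes. All proofs are in the supplemental material at the end.

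\section{The marginal model}

Let $y_{ij}$ be the response and $x_{ij}\in\mathbb R^p$ the covariate of subject $i=1,\ldots,m$ at visit $j=1,\ldots,n$. The mean is modelled by $\mu_{ij}=g(x_{ij}^\T\beta)$, with variance function $\nu(\mu_{ij})$. Write $Y_i$ and $X_i$ for the response vector and the $n\times p$ covariate matrix of subject $i$, and $Y$ and $X$ for their stacked versions. With $\Lambda_i=\mathrm{diag}\{\nu(\mu_{ij})\}$, put $e_i=\Lambda_i^{-1/2}(Y_i-\mu_i)$ and $D_i=\Lambda_i^{-1/2}\partial\mu_i/\partial\beta^\T$. For a given positive definite working matrix $R$, which need not have unit diagonal, define
\[
U(\beta)=\sum_{i=1}^mD_i^\T R^{-1}e_i,\qquad
H(\beta)=\sum_{i=1}^mD_i^\T R^{-1}D_i,\qquad
Q(\beta)=\sum_{i=1}^me_i^\T R^{-1}e_i .
\]
The full-data estimator $\mbeta$ solves $U(\beta)=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order.

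Except in Section 3.3, the model is linear: $g$ is the identity, $\nu=1$, and $H=\sum_iX_i^\T R^{-1}X_i$ is nonsingular. Then
\begin{equation}\label{pyth}
Q(\beta)=Q(\mbeta)+\|H^{1/2}(\beta-\mbeta)\|^2 .
\end{equation}

A \emph{procedure} knows $X$ and $R$, reads entries of $Y$ one at a time, and returns an estimate $T$. Each choice of entry, the decision to stop and the output are measurable functions of the values already read and an independent random seed. The procedure has \emph{budget} $k$ if, for every $Y\in\mathbb R^{mn}$, the expected number of distinct entries read is at most $k$.

Fix a nonzero $d\times p$ matrix $L$ with $d\le p$. The minimax risk $\mathcal R(k)$ is the infimum of those $\epsilon$ for which some procedure with budget $k$ satisfies
\begin{equation}\label{risk}
\E\|T-L\mbeta\|^2\le\epsilon\,Q(\mbeta)\qquad\text{for all }Y\in\mathbb R^{mn}.
\end{equation}
The expectation is over the sampling, so neither the mean model nor $R$ has to be correct. The choices $L=I$ and $L=H$ give the two losses of \citet{han23}. For $L=H^{1/2}$ and $T=L\tilde\beta$, (\ref{risk}) says that $\E Q(\tilde\beta)\le(1+\epsilon)Q(\mbeta)$. The normalization follows \citet{der19}, but we allow bias and adaptive sampling, and we count the budget in expectation.

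\section{The optimal subsampling}

We first construct an estimator and bound its risk. We then show that no procedure does essentially better, and finally treat general link functions.

\subsection{Subsample-based estimator and its properties}

Put $A_i=R^{-1}X_iH^{-1}L^\T$, so that $L\mbeta=\sum_iA_i^\T Y_i$. Let $|F|$ denote the number of nonzero rows of a matrix $F$. Computing $F^\T Y_i$ requires $|F|$ responses. The idea is to break $A_i$ into pieces with few rows, while keeping the pieces small in the geometry of $R$.

A \emph{splitting} of a matrix $A$ with $n$ rows is a finite family of numbers $\tau_t>0$ and nonzero matrices $F_t$ such that
\begin{equation}\label{split}
\sum_t\tau_tF_t=A,\qquad \sum_tF_tF_t^\T\preceq R^{-1}.
\end{equation}
Its cost is $\sum_t|F_t|\tau_t^2$. Let $\kappa(A)$ be the least cost, which is attained by Lemma \ref{dual}. The \emph{width} of $R$ is
\[
\omega=\omega_p(R)=\max\{\kappa(A):A\in\mathbb R^{n\times p},\ \tr(A^\T RA)=1\}.
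\]
For the design at hand, define
\[
K=\sum_{i=1}^m\kappa(A_i),\qquad m_*=K^2\Big/\sum_{i=1}^m\kappa(A_i)^2 .
\]
We call $m_*$ the effective number of subjects. It equals $m$ when all subjects have the same cost. Lemma \ref{dual} gives $1\le\omega\le n$ and
\begin{equation}\label{Kbound}
\tr(LH^{-1}L^\T)\le K\le\omega\tr(LH^{-1}L^\T).
\end{equation}

Let $\bB$ be a stack of $m$ blocks $B_i$ with $n$ rows each, and take an optimal splitting $(\tau_{it},F_{it})$ of each block. To \emph{sample $\bB$ at level $\epsilon$}, draw independent Bernoulli variables $\delta_{it}$ with means $\pi_{it}$, and stack the blocks $\hat B_i$ into $\hat\bB$, where
\begin{equation}\label{prob}
\pi_{it}=\min\{1,\tau_{it}^2/\epsilon\},\qquad
\hat B_i=\sum_t\frac{\delta_{it}}{\pi_{it}}\tau_{it}F_{it}.
\end{equation}
Write $\bA$ for the stack of the $A_i$. Algorithm \ref{alg} samples $\bA$ and applies the result to pilot residuals. Each stage of the pilot solves the sampled equations in the directions where they are well conditioned, and passes the other directions to the next stage.

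\begin{algorithm}[H]
\caption{Optimal subsampling of visits with budget $k>36\omega p$.}\label{alg}
\begin{algorithmic}
\STATE {\bf Step 1.} Put $x=(\omega p/k)^{1/2}$, $\beta^{(0)}=0$, $N_0=H^{-1/2}$ and $j=0$.
\STATE {\bf Step 2.} Let $\bB$ have blocks $R^{-1}X_iN_j$. Sample it at level $\epsilon_j=2^{-j}x/3$ and form $G=\hat\bB^\T XN_j$. Let $G^-$ be the pseudoinverse of $G$ after its singular values below $1/2$ are set to zero. Let the orthonormal columns of $W$ be the right singular vectors for those singular values. Set
\[
\beta^{(j+1)}=\beta^{(j)}+N_jG^-\hat\bB^\T(Y-X\beta^{(j)}),\qquad N_{j+1}=N_jW .
\]
\STATE {\bf Step 3.} If $W$ has no columns, set $\hat\beta_0=\beta^{(j+1)}$. Otherwise increase $j$ by one and return to Step 2.
\STATE {\bf Step 4.} Sample $\bA$ at level $K/\{k(1-6x)\}$ and return $T=L\hat\beta_0+\hat\bA^\T(Y-X\hat\beta_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
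In the linear marginal model, let $k>36\omega p$. Algorithm \ref{alg} stops almost surely and has budget $k$. For every $Y$, it satisfies $\E T=L\mbeta$ and
\[
\E\|T-L\mbeta\|^2\le\frac{K}{(\sqrt k-6\sqrt{\omega p})^2}\,Q(\mbeta).
\]
\end{theorem}

Theorem \ref{upper} is a finite-sample result. It needs no moment condition, no bound on $R^{-1}$ and no growth condition on $n$.

\subsection{The optimal subsampling probability}

The probabilities (\ref{prob}) do not involve the responses. They are nevertheless optimal among all procedures.

\begin{theorem}\label{lower}
In the linear marginal model, the following hold for every design and every $k>0$.

(a) If some procedure with budget $k$ satisfies (\ref{risk}), then so does one of the form $T=\hat\bA^\T Y$, where the law of $\hat\bA$ does not depend on $Y$ and $\E|\hat\bA|\le k$.

(b) With $a_+=\max(a,0)$,
\[
\mathcal R(k)\ge\frac{K\,(1-\sqrt{k/m_*})_+^2}{(\sqrt k+\sqrt{\omega p})^2}.
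\]
\end{theorem}

By Theorems \ref{upper} and \ref{lower},
\[
\mathcal R(k)=\{1+o(1)\}\,K/k\qquad\text{whenever }\ \omega p/k\to0\ \text{ and }\ k/m_*\to0,
\]
and Algorithm \ref{alg} attains this risk. Here $n$, $p$, $R$, $L$ and the design may all vary with $k$.

Next we take the worst design. Let $k^*(\epsilon)$ be the infimum of the budgets with which, for every $m$ and every full-rank design with $p$ covariates, some procedure achieves $\E Q(\tilde\beta)\le(1+\epsilon)Q(\mbeta)$ for all $Y$.

\begin{theorem}\label{main}
In the linear marginal model, let $R$ be any positive definite matrix and $p\ge1$.

(a) For $0<\epsilon<1$,
\[
(1-\sqrt\epsilon)^2\,\frac{\omega p}{\epsilon}\le k^*(\epsilon)\le(1+6\sqrt\epsilon)^2\,\frac{\omega p}{\epsilon}.
\]

(b) There are a nonzero positive semidefinite matrix $C$ and designs with arbitrarily large $m$ such that, for independent $Y_i\sim\mathcal N(X_i\beta,C)$, every procedure with budget $k$ has
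\[
\sup_\beta\E_\beta\|H^{1/2}(\tilde\beta-\beta)\|^2\ge\frac{\omega p}{k}\,m\tr(R^{-1}C).
\]
\end{theorem}

In part (b), $m\tr(R^{-1}C)=\E_\beta Q(\beta)$. Thus the factor $\omega$ already appears for normal data with a correct mean and a possibly incorrect working covariance, which is the usual setting of GEE.

Finding an optimal splitting is a convex problem with one block for each set of visits, and we claim no efficient method for general $R$. For structured matrices, explicit probabilities are available. Following \citet{boman05}, a matrix has \emph{factor width} at most $w$ if it equals a finite sum $\sum_tc_tc_t^\T$ with vectors satisfying $|c_t|\le w$.

\begin{theorem}\label{fw}
(a) If $R^{-1}=\sum_tc_tc_t^\T$ with $|c_t|\le w$, then $\omega\le w$. A splitting of $A$ is obtained from $z_t=A^\T Rc_t$ by taking $\tau_t=\|z_t\|$ and $F_t=c_tz_t^\T/\tau_t$ whenever $z_t\ne0$. With these splittings, Algorithm \ref{alg} and Theorem \ref{upper} hold with $w$ and $w\tr(LH^{-1}L^\T)$ in place of $\omega$ and $K$. The probabilities in Step 4, at level $\epsilon$, are
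\begin{equation}\label{explicit}
\pi_{it}=\min\{1,\|LH^{-1}X_i^\T c_t\|^2/\epsilon\}.
\end{equation}

(b) Conversely, for every $R$ there is a matrix $M$ of factor width at most $4\omega$ such that
\[
\frac{R^{-1}}{16\,\omega\log(8n)}\preceq M\preceq R^{-1}.
\]
\end{theorem}

By (\ref{Kbound}), the explicit probabilities lose at most a factor $w$ in the leading constant, for every design. Part (b) shows that sparse contrasts are the only source of small width, up to a power of $\omega$ and a logarithm of $n$.

\medskip
\noindent\textbf{Remark 1}. For $R=I$, (\ref{explicit}) reduces to the inverse scores of \citet{der19}. Given a decomposition as in Theorem \ref{fw}(a), the order $wp/\epsilon$ also follows by applying \citet{chen19} to the contrasts $c_t^\T Y_i$. Theorem \ref{lower}(a) combines two classical ideas: adaptive sampling does not help under a Gaussian prior \citep{traub88}, and randomized and average-case errors obey a minimax principle \citep{mathe93}. The duality behind the lower bound is of the type introduced by \citet{elfving52}. Related ideas are the allocation over subsets of variables with known covariance in \citet{schaden20}, and the domination argument for sampling single points in \citet{hinrichs10}.

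\medskip
\noindent\textbf{Remark 2}. Theorems \ref{upper} and \ref{lower} and their proofs are unchanged for unequal cluster sizes and matrices $R_i$, with $\omega=\max_i\omega_p(R_i)$. The width is invariant under $R\mapsto\Delta R\Delta$ for nonsingular diagonal $\Delta$; multiply $A$ and $F_t$ by $\Delta^{-1}$. It is also stable under perturbation. If $R'\preceq R\preceq aR'$, then $\omega_p(R)\le a\,\omega_p(R')$; replace $(\tau_t,F_t)$ by $(a^{1/2}\tau_t,a^{-1/2}F_t)$.

\medskip
\noindent\textbf{Remark 3}. The budget counts responses, not arithmetic. All covariates are processed. In the linear model, every position used by Algorithm \ref{alg} can be drawn before any response is measured, and the same positions can serve many outcomes.

\subsection{Binary and count data}

For a general link, a Fisher scoring step is linear in the Pearson residuals, so it can be sampled in the same way. We fix $n$, $p$ and $R$, and assume the following.

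(i) The pairs $(X_i,Y_i)$ are independent and identically distributed, $X_i$ is bounded, $\E\|Y_i\|^4<\infty$ and $\E(Y_i\mid X_i)=\mu_i(\beta^*)$.

(ii) The function $g$ has three continuous derivatives, and $\nu\circ g$ is positive with two continuous derivatives.

(iii) The matrix $\E(D_i^\T R^{-1}D_i)$ is positive definite at $\beta^*$.

(iv) We have $k\to\infty$ and $k\le m$. The root satisfies $\mbeta-\beta^*=O_p(m^{-1/2})$, and a pilot satisfies $\hat\beta_0-\beta^*=o_p(k^{-1/4})$.

A consistent GEE root from about $k^{2/3}$ uniformly chosen subjects is such a pilot, and it costs $o(k)$ responses. Put $A_i(\beta)=R^{-1}D_i(\beta)H(\beta)^{-1}$ and $K(\beta)=\sum_i\kappa\{A_i(\beta)\}$. Choose optimal splittings of the $A_i(\hat\beta_0)$ measurably, with at most $2^n$ terms each. Set
\[
\pi_{it}=\min\Big\{1,\max\Big(\frac{k\tau_{it}^2}{K(\hat\beta_0)},\frac{k^{7/8}}m\Big)\Big\},\quad
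u_{it}=\tau_{it}F_{it}^\T e_i(\hat\beta_0),\quad
\tilde\beta=\hat\beta_0+\sum_{i,t}\frac{\delta_{it}}{\pi_{it}}u_{it}.
\]
Let $\Sigma=\sum_{i,t}(\pi_{it}^{-1}-1)u_{it}u_{it}^\T$, and let $\hat\Sigma$ be the same sum with each term multiplied by $\delta_{it}/\pi_{it}$.

\begin{theorem}\label{glm}
Under (i)--(iv), the expected number of responses read after the pilot is at most $k+o(k)$, and
\[
k\tr\Sigma\le K(\mbeta)Q(\mbeta)+o_p(1)\le\omega\tr\{H(\mbeta)^{-1}\}Q(\mbeta)+o_p(1).
\]
If in addition $(k\Sigma)^{-1}=O_p(1)$, then $\hat\Sigma^{-1/2}(\tilde\beta-\mbeta)\to\mathcal N(0,I)$ in distribution.
\end{theorem}

\section{Studies of working correlation matrices}

We now evaluate the width in three cases, and then compare with sampling whole subjects. The results are analytical and hold for every $p\ge1$.

\begin{itemize}
\item Case 1 (positive serial dependence). For visit times $s_1,\ldots,s_n$ and a finite nonnegative measure $\Xi$ on $[0,\infty)$, let
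\begin{equation}\label{cm}
R_{jl}=\int e^{-\lambda|s_j-s_l|}\,d\Xi(\lambda)+\sigma_j^2\,1\{j=l\}.
\end{equation}
This includes a random intercept, exponential or long-memory serial correlation, measurement error, and their sums.
\end{itemize}

\begin{theorem}\label{two}
Suppose that the off-diagonal entries of $R^{-1}$ are nonpositive, as they are for every positive definite matrix (\ref{cm}). Then $R^{-1}$ has factor width at most two, and $\omega\le2\gamma/(\gamma+1)<2$, where $\gamma$ is the condition number of $R$. For a scalar target $(d=1)$, every $A_i$ has an optimal splitting whose terms involve at most two visits.
\end{theorem}

Thus, for a scalar target, draws of one or two visits attain the exact minimax constant, however long the follow-up and however strong the correlation. For the exchangeable matrix with $\rho\ge0$, the contrasts in (\ref{explicit}) can be read from
\[
y^\T R^{-1}y=\frac1{1+(n-1)\rho}\Big\{\sum_jy_j^2+\frac\rho{1-\rho}\sum_{j<l}(y_j-y_l)^2\Big\}.
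\]

\begin{itemize}
\item Case 2 (random effects). Let $R=R_0+ZZ^\T$, where $R_0$ is positive definite and the $n\times q$ matrix $Z$ absorbs the covariance of the random effects.
\end{itemize}

\begin{theorem}\label{mixed}
If $R_0^{-1}$ has factor width at most $w$, then $R^{-1}$ has factor width at most $(q+1)w$. Hence $\omega\le q+1$ for diagonal $R_0$, and $\omega\le2(q+1)$ for $R_0$ of the form (\ref{cm}). If $n>q$ and every $q$ rows of $Z$ are linearly independent, then $\omega_p(\sigma^2I+ZZ^\T)\to q+1$ as $\sigma\to0$.
\end{theorem}

For example, a random intercept and slope with independent errors need only three visits per draw, and the constant three cannot be reduced in general.

\begin{itemize}
\item Case 3 (standard GEE structures). These are listed in Table \ref{tab}.
\end{itemize}

\begin{theorem}\label{values}
The statements in Table \ref{tab} hold for $n\ge2$.
\end{theorem}

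\begin{table}[H]
\caption{The width of standard working correlation matrices.}\label{tab}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Working matrix & Width & Sharpness\\
\midrule
Independent & $1$ & exact\\
Exchangeable, $0\le\rho<1$ & $\le\{2+2(n-1)\rho\}/\{2+(n-2)\rho\}$ & exact for even $n$\\
AR(1), $|\rho|<1$ & $\le(1+|\rho|)^2/(1+\rho^2)$ & limit as $n\to\infty$\\
Exchangeable, $-\frac1{n-1}<\rho<0$ & $(1-\rho)/\{1+(n-2)\rho\}$ & exact\\
One-dependent, $\rho=1/2$ & $\ge(n+1)/2$ & within a factor $2$\\
Unstructured, condition number $\gamma$ & $\le n\gamma/(n+\gamma-1)$ & attained for each $\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{whole}
Suppose that a procedure must read all $n$ responses of every subject it selects. Then Theorems \ref{upper}--\ref{main} hold with one-term splittings, with $\kappa(A)$ replaced by $n\|R^{1/2}A\|_{\rm op}^2$, and with $\omega$ replaced by $n$. The constant $K_0=n\sum_i\|R^{1/2}A_i\|_{\rm op}^2$ satisfies
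\[
\frac{K_0}{K}\ge\frac{n}{\omega\max_i\operatorname{rank}A_i}.
\]
\end{theorem}

The rank is at most one for a scalar target, and also when all covariates are constant within subjects. In Case 1, the minimax constant for whole subjects is then more than $n/2$ times that for visits.

The same constant $K_0$ arises for the probabilities of \citet{han23}, although they are computed from all responses. For $L=I$ and $r$ subjects, their optimal asymptotic variance has trace $r^{-1}(\sum_i\|A_i^\T e_i\|)^2$. Suppose that the subjects come in pairs with equal covariates. Let $\sigma_i$ and $u_i$ be the leading singular value and left singular vector of $R^{1/2}A_i$, and take $Y_i=\pm\sigma_iR^{1/2}u_i$ with opposite signs in each pair. Then $\mbeta=0$, $Q(\mbeta)=\sum_i\sigma_i^2$, and the trace equals $K_0Q(\mbeta)/(rn)$. These are worst-case comparisons. They do not imply a gain on every data set.

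\section{Conclusions}

For the linear marginal model with a given working matrix, we have found the number of responses needed to reproduce the GEE fit, with its leading constant. The working matrix enters through its width. The width stays bounded as the number of visits grows for positive serial dependence and for a fixed number of random effects, and it can be of order $n$ for other standard choices.

Several questions remain. The lower bounds use real responses, so the minimax constant for binary or count data may be smaller than the bound in Theorem \ref{glm}. We have not counted the responses needed to estimate the correlation parameters. We also do not know whether the logarithm in Theorem \ref{fw}(b) is necessary.

\section*{Supplemental material: proofs}

Write $P=R^{-1}$, $\bP=I_m\otimes P$ and $\|B\|_C^2=\tr(B^\T CB)$. Call $(V,C)$ a \emph{certificate} if $V\in\mathbb R^{n\times d}$, $C\succeq0$, and
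\begin{equation}\label{cert}
\{\tr(V^\T F)\}^2\le|F|\,\|F\|_C^2\qquad\text{for all }F\in\mathbb R^{n\times d}.
\end{equation}
Suppose that $\bV$ stacks the $V_i$ and $\bC=\mathrm{diag}(C_1,\ldots,C_m)$, where each $(V_i,C_i)$ is a certificate. By the Cauchy--Schwarz inequality, (\ref{cert}) then holds for $(\bV,\bC)$ and all $mn\times d$ matrices.

\begin{lemma}\label{dual}
Let $A\in\mathbb R^{n\times d}$ with $d\le p$.

(a) An optimal splitting exists with at most $2^n$ terms. Also $\kappa(aAO)=a^2\kappa(A)$ for real $a$ and orthogonal $O$.

(b) Every certificate satisfies $\{\tr(V^\T A)\}^2\le\kappa(A)\tr(PC)$ and $\|V\|_P^2\le\omega\tr(PC)$.

(c) Some certificate satisfies $\tr(V^\T A)=\tr(PC)=\kappa(A)$ and $\|A\|_C^2\le\kappa(A)^2$.

(d) The function $\kappa^{1/2}$ is a norm, and $\|A\|_R^2\le\kappa(A)\le\omega\|A\|_R^2\le n\|A\|_R^2$.
\end{lemma}

\begin{proof}
For $A\ne0$, the single term $\tau=\|A\|_R$, $F=A/\tau$ is a splitting. For $A=0$, use the empty family. Hence $\omega\le n$, where $\omega$ is read as a supremum until (d) is proved. Padding $A$ with zero columns, and deleting those columns from a splitting, gives $\kappa(A)\le\omega\|A\|_R^2$.

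(a) Merge all terms with the same row support $S$ into $\tau_S=(\sum\tau_t^2)^{1/2}$ and $F_S=\sum\tau_tF_t/\tau_S$. The Cauchy--Schwarz inequality gives $F_SF_S^\T\preceq\sum F_tF_t^\T$. So it suffices to minimize $\sum_S|S|\tau_S^2$ under (\ref{split}), with $\tau_S\ge0$ and $F_S$ vanishing outside the nonempty set $S$. The sublevel sets are compact, so the minimum is attained. The invariance follows by rescaling the $\tau_t$ and replacing $F_t$ by $\pm F_tO$.

(b) For an optimal splitting,
\[
|\tr(V^\T A)|\le\sum_t\tau_t|F_t|^{1/2}\|F_t\|_C\le\{\kappa(A)\tr(PC)\}^{1/2}.
\]
Taking $A=PV$, for which $\kappa(A)\le\omega\|V\|_P^2$, gives the second inequality.

(c) For $M\succ0$, let $h(A,M)$ be the least cost when $M$ replaces $R^{-1}$ in (\ref{split}). This function is finite. It is subadditive, by joining splittings. It is positively homogeneous in $(A,M)$, by multiplying $\tau_t$ and $F_t$ by the same factor. Hence it is convex and has a subgradient $(2V,-C)$ at $(A,P)$, with $C$ symmetric. By homogeneity,
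\[
h(A',M)\ge2\tr(V^\T A')-\tr(CM)\quad\text{for all }A'\text{ and }M\succ0,
\]
with equality at $(A,P)$. Take $A'=\tau F$ and $M=FF^\T+\delta I$, and let $\delta\downarrow0$. Then
\[
|F|\tau^2-2\tau\tr(V^\T F)+\tr(F^\T CF)\ge0\qquad\text{for all real }\tau .
\]
This gives $C\succeq0$ and (\ref{cert}). Next, $a^2\kappa(A)\ge2a\tr(V^\T A)-\tr(PC)$ for all real $a$, with equality at $a=1$. Hence $\tr(V^\T A)=\kappa(A)=\tr(PC)$. Finally, $AA^\T\preceq(\sum_t\tau_t^2)\sum_tF_tF_t^\T\preceq\kappa(A)P$, so $\|A\|_C^2\le\kappa(A)^2$.

(d) Since $V^\T F$ has rank at most $|F|$, the pair $(V,VV^\T)$ is always a certificate. With $V=RA$, part (b) gives $\kappa(A)\ge\|A\|_R^2$. The function $\kappa=h(\cdot,P)$ is convex, even and homogeneous of degree two. So $\kappa^{1/2}$ is the gauge of a bounded symmetric convex set, and is a norm. In particular, the supremum defining $\omega$ is attained.
\end{proof}

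\begin{lemma}\label{sample}
Sampling $\bB$ at level $\epsilon$ gives $\E\hat\bB=\bB$, $\E(\hat\bB-\bB)(\hat\bB-\bB)^\T\preceq\epsilon\bP$ and $\E|\hat\bB|\le\sum_i\kappa(B_i)/\epsilon$.
\end{lemma}

\begin{proof}
The blocks are independent and unbiased, so the second-moment matrix is block diagonal. Its $i$th block is $\sum_t(\pi_{it}^{-1}-1)\tau_{it}^2F_{it}F_{it}^\T\preceq\epsilon\sum_tF_{it}F_{it}^\T\preceq\epsilon P$. Also $\E|\hat B_i|\le\sum_t\pi_{it}|F_{it}|\le\kappa(B_i)/\epsilon$.
\end{proof}

\begin{lemma}\label{gauss}
Let $(\theta,Y)$ be jointly normal with mean zero, and let $T$ be the output of a procedure with budget $k$. There is a random matrix $\hat\bB$, independent of $(\theta,Y)$ and taking finitely many values, such that $\E|\hat\bB|\le k$ and $\E\|\hat\bB^\T Y-\theta\|^2\le\E\|T-\theta\|^2$.
\end{lemma}

\begin{proof}
Let $\hat S$ be the set of entries read. For each set $S$, write $\E(\theta\mid Y_S)=\bB_S^\T Y$, where $\bB_S$ vanishes outside the rows in $S$. The event $\{\hat S=S\}$, and the value of $T$ on it, are determined by $Y_S$ and the seed. The residual $\theta-\bB_S^\T Y$ has mean zero and is independent of both. Therefore
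\[
\E\big[\|T-\theta\|^2\,1\{\hat S=S\}\big]\ge\Pr(\hat S=S)\,\E\|\theta-\bB_S^\T Y\|^2 .
\]
Sum over $S$, and let $\hat\bB=\bB_S$ with probability $\Pr(\hat S=S)$, independently of $(\theta,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $p_j$ be the number of columns of $N_j$. After the pilot stops, set $p_j=0$ and $\beta^{(j)}=\hat\beta_0$. By induction, $N_j^\T HN_j=I$. Let $\E_j$ denote expectation given the stages before $j$.

\emph{Cost.} At stage $j$ we have $\bB=\bP XN_j$ and $\sum_i\|B_i\|_R^2=p_j$. By Lemmas \ref{dual}(d) and \ref{sample}, the conditional expected cost is at most $\omega p_j/\epsilon_j$. Since $G-I=(\hat\bB-\bB)^\T XN_j$, we also have $\E_j\|G-I\|^2\le\epsilon_jp_j$. Every column $v$ of $W$ satisfies $\|(G-I)v\|\ge1/2$. As $x<1/6$,
\[
\E_jp_{j+1}\le4\epsilon_jp_j\le p_j/2 .
\]
Thus $\E p_j\le2^{-j}p$, and the pilot stops almost surely. Stage $j+1$ has expected cost at most $4\omega\epsilon_j\E p_j/\epsilon_{j+1}=8\omega\E p_j$. The whole pilot therefore has expected cost at most
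\[
3\omega p/x+16\omega p=k(3x+16x^2)\le6xk .
\]
Step 4 has expected cost at most $k(1-6x)$. Hence the budget is $k$.

\emph{Pilot error.} Decompose $Y-X\beta^{(j)}=y_j^\perp+XN_jb$ with $\bB^\T y_j^\perp=0$. Then $\Delta_j=\|y_j^\perp\|_{\bP}^2$ is the squared $\bP$-distance from $Y-X\beta^{(j)}$ to the column space of $XN_j$. In particular $\Delta_0=Q(\mbeta)$, and $\Delta_j=Q(\hat\beta_0)$ after stopping. Since $I-G^-G=WW^\T$,
\[
Y-X\beta^{(j+1)}=y_j^\perp-XN_jG^-(\hat\bB-\bB)^\T y_j^\perp+XN_{j+1}W^\T b .
\]
The last term does not affect $\Delta_{j+1}$. The first two terms are $\bP$-orthogonal, and $\|G^-\|_{\rm op}\le2$. Thus
\[
\E_j\Delta_{j+1}\le\Delta_j+4\,\E_j\|(\hat\bB-\bB)^\T y_j^\perp\|^2\le(1+4\epsilon_j)\Delta_j .
\]
Since $\sum_j\epsilon_j=2x/3$, Fatou's lemma gives $\E Q(\hat\beta_0)\le e^{8x/3}Q(\mbeta)\le Q(\mbeta)/(1-6x)$.

\emph{Final error.} We have $\bA^\T X=L$ and $\bA^\T Y=L\mbeta$, so $T-L\mbeta=(\hat\bA-\bA)^\T(Y-X\hat\beta_0)$. By Lemma \ref{sample}, this has mean zero and
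\[
\E\|T-L\mbeta\|^2\le\frac{K}{k(1-6x)}\,\E Q(\hat\beta_0)\le\frac{K}{k(1-6x)^2}\,Q(\mbeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Write $Q(\mbeta)=Y^\T\bP_\perp Y$, where $\bP_\perp=\bP-\bP XH^{-1}X^\T\bP\preceq\bP$. Let $\mathcal M$ be the set of symmetric matrices $M$ such that $M\succeq\E(\hat\bA-\bA)(\hat\bA-\bA)^\T$ for some square-integrable random $\hat\bA$ with $\E|\hat\bA|\le k$. We must show that $\epsilon\bP_\perp\in\mathcal M$.

The set $\mathcal M$ is nonempty, and it is convex by mixing. To see that it is closed, replace $\hat\bA$ by its conditional mean given its row support, which can only decrease the second-moment matrix. Membership then means that
\[
M\succeq\sum_Sa_S(\bA_S-\bA)(\bA_S-\bA)^\T,\qquad\sum_Sa_S|S|\le k,
\]
for a probability vector $(a_S)$ and matrices $\bA_S$ vanishing outside $S$. Along a convergent sequence in $\mathcal M$, pass to a subsequence on which all $a_S$ converge. If the limit of $a_S$ is positive, then $\bA_S$ is bounded, and converges along a further subsequence. The other terms are positive semidefinite and can be dropped. So the limit lies in $\mathcal M$.

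Suppose that $\epsilon\bP_\perp\notin\mathcal M$. Strict separation gives a symmetric $\Gamma$ with
\[
\inf_{M\in\mathcal M}\tr(M\Gamma)>\epsilon\tr(\bP_\perp\Gamma).
\]
Since $\mathcal M$ is stable under adding positive semidefinite matrices, $\Gamma\succeq0$. Take $Y\sim\mathcal N(0,\Gamma)$ and $\theta=\bA^\T Y$. Lemma \ref{gauss} and (\ref{risk}) give $M\in\mathcal M$ with $\tr(M\Gamma)\le\epsilon\tr(\bP_\perp\Gamma)$, a contradiction.

(b) Suppose that (\ref{risk}) holds. By (a), there is $\hat\bA$ with $\E|\hat\bA|\le k$ and $\E(\hat\bA-\bA)(\hat\bA-\bA)^\T\preceq\epsilon\bP$. Assemble $(\bV,\bC)$ from the certificates for the $A_i$ in Lemma \ref{dual}(c). By parts (b) and (c) of that lemma,
\[
\tr(\bV^\T\bA)=\tr(\bP\bC)=K,\qquad\|\bV\|_{\bP}^2\le\omega K,\qquad\|\bA\|_{\bC}^2\le K^2/m_* .
\]
By (\ref{cert}) and the inequalities of Cauchy--Schwarz and Minkowski,
\[
\E\tr(\bV^\T\hat\bA)\le\sqrt k\,(\E\|\hat\bA\|_{\bC}^2)^{1/2}\le\sqrt k\,\big(K/\sqrt{m_*}+\sqrt{\epsilon K}\big).
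\]
Moreover,
\[
\E\tr\{\bV^\T(\bA-\hat\bA)\}\le\{d\,\E\|\bV^\T(\hat\bA-\bA)\|^2\}^{1/2}\le\sqrt{p\,\epsilon\,\omega K}.
\]
The two left sides add up to $K$. Hence $K(1-\sqrt{k/m_*})\le\sqrt{\epsilon K}\,(\sqrt k+\sqrt{\omega p})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $L=H^{1/2}$. Then $K\le\omega p$ by (\ref{Kbound}), and the upper bound in (a) follows from Theorem \ref{upper} and (\ref{pyth}).

For the lower bounds, choose $A\in\mathbb R^{n\times p}$ with $\|A\|_R=1$ and $\kappa(A)=\omega$. Let $(V,C)$ be its certificate from Lemma \ref{dual}(c). Then $\tr(PC)=\omega$, and
\[
\omega=\tr(V^\T A)\le\|V\|_P\|A\|_R\le\omega .
\]
Equality in the Cauchy--Schwarz inequality gives $V=\omega RA$. Set $X_i=VO_i$, where $O_i$ runs equally often through all signed permutation matrices of order $p$. Averaging $O^\T MO$ over this group gives $p^{-1}\tr(M)I$, so $H=(m\omega^2/p)I$. Hence $A_i=(p/m)^{1/2}AO_i$, $K=\omega p$ and $m_*=m$. Letting $m\to\infty$ in Theorem \ref{lower}(b) gives $\epsilon\ge\omega p/(\sqrt k+\sqrt{\omega p})^2$. This proves (a).

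For (b), use the same design and the same $C$, and put $\bC=I_m\otimes C$. Each $(X_i,C)$ is a certificate. Give $\beta$ the prior $\mathcal N(0,a^2I)$. By Lemma \ref{gauss}, the Bayes risk $\E\|\tilde\beta-\beta\|^2$ is at least
\[
b=a^2\,\E\|X^\T\hat\bB-I\|^2+\E\|\hat\bB\|_{\bC}^2
\]
for some $\hat\bB$ with $\E|\hat\bB|\le k$. By (\ref{cert}),
\[
p=\E\tr(X^\T\hat\bB)+\E\tr(I-X^\T\hat\bB)\le\sqrt{kb}+\sqrt{pb}/a .
\]
Thus $b\ge p^2/(\sqrt k+\sqrt p/a)^2$. Letting $a\to\infty$ gives $\sup_\beta\E_\beta\|\tilde\beta-\beta\|^2\ge p^2/k$. Multiply by $m\omega^2/p$ and use $\tr(PC)=\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fw}]
(a) We have $\sum_tc_tz_t^\T=A$, $F_tF_t^\T=c_tc_t^\T$ and $\sum_t\|z_t\|^2=\|A\|_R^2$. So the family is a splitting of cost at most $w\|A\|_R^2$. The proof of Theorem \ref{upper} uses $\omega$ and $K$ only as upper bounds on costs, and therefore applies.

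(b) Let $\mathcal G$ be the set of matrices $M\preceq P$ of factor width at most $4\omega$. Its members are the sums, bounded by $P$, of one positive semidefinite block for each set of at most $4\omega$ visits. Hence it is convex and compact. Put $a=\{16\omega\log(8n)\}^{-1}$. By the minimax theorem,
\[
\max_{M\in\mathcal G}\lambda_{\min}(M-aP)=\min_{\Gamma\succeq0,\ \tr\Gamma=1}\ \max_{M\in\mathcal G}\tr\{(M-aP)\Gamma\}.
\]
It suffices to show that $b:=\max_{M\in\mathcal G}\tr(M\Gamma)\ge a\tr(P\Gamma)$ for each $\Gamma\succeq0$.

Draw $v\sim\mathcal N(0,\Gamma)$, and put $\zeta=\max_{S\ne\emptyset}v_S^\T\Gamma_{SS}^+v_S/|S|$, where $+$ denotes the pseudoinverse. Almost surely, $(f^\T v)^2\le\zeta|f|\,f^\T\Gamma f$ for all vectors $f$. Let $(\tau_t,f_t)$ be an optimal splitting of $Pv$. Then
\[
\|v\|_P^2=\sum_t\tau_tf_t^\T v,\qquad\sum_t|f_t|\tau_t^2\le\omega\|v\|_P^2,\qquad\sum_t(f_t^\T v)^2\le\|v\|_P^2 .
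\]
By the Cauchy--Schwarz inequality, the terms with $|f_t|>4\omega$ contribute at most $\|v\|_P^2/2$ to the first sum. The remaining $f_tf_t^\T$ add up to a member of $\mathcal G$, so those terms contribute at most $(\omega\|v\|_P^2\,\zeta b)^{1/2}$. Hence $\|v\|_P^2\le4\omega\zeta b$, and $\tr(P\Gamma)\le4\omega b\,\E\zeta$.

Each $v_S^\T\Gamma_{SS}^+v_S$ is chi-squared with at most $|S|$ degrees of freedom. Chernoff's inequality and a union bound give
\[
\Pr(\zeta>z)\le\sum_{l\ge1}(\sqrt2\,ne^{-z/4})^l\le2\sqrt2\,ne^{-z/4}\qquad\text{for }z\ge z_0=4\log(2\sqrt2\,n).
\]
Thus $\E\zeta\le z_0+4\le4\log(8n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{glm}]
The expected cost is at most $\sum_{i,t}\pi_{it}|F_{it}|\le k+n2^nk^{7/8}$. Given the data and the pilot, $\tilde\beta$ has covariance $\Sigma$ and mean $\bar\beta=\hat\beta_0+H(\hat\beta_0)^{-1}U(\hat\beta_0)$.

Work on a small fixed ball around $\beta^*$. By (i)--(iii), the following are uniformly $O_p(1)$ there: the second derivatives of $U/m$, the first derivatives of $H/m$ and $Q/m$, and the quantities $mH^{-1}$, $Q/m$ and $m^{-1}\sum_i\|e_i\|^4$. At $\beta^*$, the matrix $m^{-1}(\partial U/\partial\beta^\T+H)$ is an average of independent centred terms with finite variance, so it is $O_p(m^{-1/2})$. Put
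\[
\eta=\|\hat\beta_0-\beta^*\|+\|\mbeta-\beta^*\|+m^{-1/2}=o_p(k^{-1/4}).
\]
Taylor's formula gives $U(\hat\beta_0)=-H(\hat\beta_0)(\hat\beta_0-\mbeta)+O_p(m\eta^2)$. Hence $\bar\beta-\mbeta=o_p(k^{-1/2})$.

Raising a probability only lowers the variance, so Lemma \ref{sample} gives $k\tr\Sigma\le K(\hat\beta_0)Q(\hat\beta_0)$. The maps $mA_i(\beta)$ have norms and Lipschitz constants that are $O_p(1)$ uniformly in $i$. As $\kappa^{1/2}$ is a norm, $mK(\hat\beta_0)=mK(\mbeta)+o_p(1)=O_p(1)$. The same holds for $Q/m$. Together with Lemma \ref{dual}(d), this proves the variance bounds.

Finally, $\max_{i,t}\tau_{it}=O_p(m^{-1})$, $\|F_{it}\|^2\le\tr P$ and $\pi_{it}\ge k^{7/8}/m$. Therefore
\[
k^2\sum_{i,t}\pi_{it}^{-3}\|u_{it}\|^4=O_p(k^{-5/8}).
\]
This sum bounds the conditional variances of the entries of $k\hat\Sigma$, so $k(\hat\Sigma-\Sigma)=o_p(1)$. When $(k\Sigma)^{-1}=O_p(1)$, it also gives the conditional Lyapunov condition for $\Sigma^{-1/2}(\tilde\beta-\bar\beta)$. Slutsky's theorem completes the proof.
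\end{proof}

For Section 4 we need a refinement of Theorem \ref{fw}(a). Suppose that $P=\sum_tc_tc_t^\T$ with $c_t\ne0$, and let $M=\sum_tc_tc_t^\T/|c_t|$. Use $z_t=A^\T M^{-1}c_t/|c_t|$ in the construction of that theorem. Again $\sum_tc_tz_t^\T=A$, and the resulting splitting has cost
\begin{equation}\label{harm}
\sum_t|c_t|\,\|z_t\|^2=\tr(A^\T M^{-1}A).
\end{equation}
Let $D=\lambda_{\min}(P)I$, so that $D\succeq P/\gamma$. If $P-D$ has factor width at most $w$, we can decompose $D$ into single visits and obtain $M\succeq D+(P-D)/w$. In that case
\begin{equation}\label{cond}
\omega\le\frac{w\gamma}{w+\gamma-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{two}]
A positive semidefinite matrix $J$ with nonpositive off-diagonal entries has factor width at most two \citep{boman05}. Indeed, the Perron--Frobenius theorem, applied to each irreducible block, gives a positive vector $u$ with $Ju\ge0$ entrywise, and
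\[
y^\T Jy=\sum_j\frac{(Ju)_j}{u_j}y_j^2-\sum_{j<l}J_{jl}u_ju_l\Big(\frac{y_j}{u_j}-\frac{y_l}{u_l}\Big)^2 .
\]
This applies to $P-D$ for every diagonal $D$ with $0\preceq D\preceq P$. Hence $P$ has factor width at most two, and (\ref{cond}) holds with $w=2$.

Now take an optimal splitting $(\tau_t,f_t)$ of a vector $a$. Let $D=\sum_{|f_t|=1}f_tf_t^\T$ and $M_0=(P+D)/2$. Then $\sum_tf_tf_t^\T/|f_t|\preceq M_0$, so the Cauchy--Schwarz inequality gives $(a^\T v)^2\le\kappa(a)\,v^\T M_0v$ for all $v$. Taking $v=M_0^{-1}a$ yields $\kappa(a)\ge a^\T M_0^{-1}a$. Conversely, decompose $D$ into single visits and $P-D$ into terms with at most two visits. By (\ref{harm}), the resulting splitting costs at most $a^\T M_0^{-1}a$, so it is optimal.

The sign pattern for (\ref{cm}) is a fact from potential theory; see \citet{del14} for background. We give a direct proof. By continuity, assume that the times are distinct, all $\sigma_j>0$, and $\Xi$ consists of finitely many atoms $\lambda_l>0$. The integral in (\ref{cm}) then has spectral density $\phi(u^2)$, where $\phi(z)=\sum_lb_l/(\lambda_l^2+z)$ with $b_l>0$. The zeros $-\xi_l^2$ of $\phi$ interlace its poles, and $\phi'<0$ at each zero. Partial fractions give
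\[
\frac1{\phi(u^2)}=a_0+a_1u^2+\sum_la_l'\frac{u^2}{u^2+\xi_l^2},
\]
with positive coefficients and $\xi_l>0$. The squared reproducing kernel norm $\mathcal E(h)$, which is proportional to $\int|\hat h(u)|^2/\phi(u^2)\,du$, is therefore a positive combination of
\[
\int h^2,\qquad\int(h')^2,\qquad\iint\{h(s)-h(s')\}^2e^{-\xi_l|s-s'|}\,ds\,ds' .
\]
None of these increases when $h$ is replaced by its absolute value. Since
\[
y^\T Py=\min_h\Big[\mathcal E(h)+\sum_j\{y_j-h(s_j)\}^2/\sigma_j^2\Big],
\]
the form $y^\T Py$ does not increase when the entries of $y$ are replaced by their absolute values. Taking $y_j=1$, $y_l=-1$ and all other entries zero gives $P_{jl}\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixed}]
Write $R_0^{-1}=G^\T G$, where each row of $G$ has at most $w$ nonzero entries. Put
\[
J=\begin{pmatrix}GZ\\I_q\end{pmatrix},\qquad\bar y=\begin{pmatrix}Gy\\0\end{pmatrix}.
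\]
The Woodbury identity gives $y^\T Py=\min_b\|\bar y-Jb\|^2$. As in the analysis of volume sampling \citep{der18}, write this squared distance as a ratio of Gram determinants and apply the Cauchy--Binet formula:
\[
y^\T Py=\frac{\det\{(J,\bar y)^\T(J,\bar y)\}}{\det(J^\T J)}=\sum_{|S|=q+1}\frac{\{\det(J,\bar y)_S\}^2}{\det(J^\T J)},
\]
where $S$ ranges over sets of rows. Each $\det(J,\bar y)_S$ is a linear form in at most $q+1$ entries of $Gy$, and hence in at most $(q+1)w$ entries of $y$. This proves the bound on the factor width. The bounds on $\omega$ follow from Theorems \ref{fw} and \ref{two}.

For the limit, choose a unit vector $v$ with $Z^\T v=0$. If $0<|f|\le q$, then $Z^\T f\ne0$. By compactness there is $a>0$, depending only on $Z$, such that $(v^\T f)^2\le a\|Z^\T f\|^2$ whenever $|f|\le q$. Then $v$ and $C=vv^\T/(q+1)+aZZ^\T$ form a certificate: the second term of $C$ handles $|f|\le q$, and the first handles $|f|\ge q+1$. For $R=\sigma^2I+ZZ^\T$, we have $\|v\|_P^2=\sigma^{-2}$ and $\tr(PZZ^\T)\le q$. Lemma \ref{dual}(b) gives $\omega\ge\{(q+1)^{-1}+aq\sigma^2\}^{-1}$, which tends to $q+1$.
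\end{proof}

\begin{proof}[Proof of Theorem \ref{values}]
Inequality (\ref{cond}) always holds with $w=n$. This gives the bound in the last row and, with $\gamma=1$, the first row. For sign vectors $u,v\in\{-1,1\}^n$, both $(v,I)$ and $(v,(uu^\T+vv^\T)/2)$ are certificates. For the latter, (\ref{cert}) is an equality when $|f|=1$, and the term $vv^\T/2$ suffices when $|f|\ge2$. By Lemma \ref{dual}(b),
\begin{equation}\label{signs}
\omega\ge\frac{2\|v\|_P^2}{\|u\|_P^2+\|v\|_P^2},\qquad\omega\ge\frac{\|v\|_P^2}{\tr P}.
\end{equation}

For the exchangeable matrix with $\rho\ge0$, apply Theorem \ref{two} with $\gamma=\{1+(n-1)\rho\}/(1-\rho)$. For even $n$, the first bound in (\ref{signs}) matches it when $u=\mathbf 1$ and $v^\T\mathbf 1=0$.

For AR(1), Remark 2 allows us to take $\rho\ge0$. Put $b=(1+\rho)/(1-\rho)$. The eigenvalues of $R$ lie in $[1/b,b]$, so Theorem \ref{two} gives $\omega\le2b^2/(b^2+1)=(1+\rho)^2/(1+\rho^2)$. For $u=\mathbf 1$ and alternating $v$, we have $\|u\|_P^2=1+(n-1)/b$ and $\|v\|_P^2=1+(n-1)b$. The first bound in (\ref{signs}) then gives the limit.

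For the exchangeable matrix with $\rho<0$, we have $\gamma=(1-\rho)/\{1+(n-1)\rho\}$, which takes every value above one. The second bound in (\ref{signs}), with $v=\mathbf 1$, equals $n\gamma/(n+\gamma-1)=(1-\rho)/\{1+(n-2)\rho\}$. This matches the last row.

For the one-dependent matrix with $\rho=1/2$, Remark 2 allows us to replace $R$ by the tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. Then $P_{jl}=j(n+1-l)/(n+1)$ for $j\le l$. Hence $\|\mathbf 1\|_P^2=n(n+1)(n+2)/12$ and $\tr P=n(n+2)/6$, and their ratio is $(n+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{whole}]
Redefine $|F|$ to be $n$ for every nonzero block $F$, and add these values over blocks for a stacked matrix. Every splitting satisfies $AA^\T\preceq(\sum_t\tau_t^2)P$, so its new cost is at least $n\|R^{1/2}A\|_{\rm op}^2$. A single term attains this cost. The corresponding width is $n$, attained at rank-one matrices. The proofs of Lemmas \ref{dual}--\ref{gauss} and Theorems \ref{upper}--\ref{main} now apply as written, with all supports $S$ taken to be unions of whole subjects. The last claim follows from $\kappa(A_i)\le\omega\|A_i\|_R^2\le\omega\operatorname{rank}(A_i)\|R^{1/2}A_i\|_{\rm op}^2$.
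\end{proof}

\end{document}
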